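# Exact Error Function and Ball Convergence of a Chebyshev-Type Scheme in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a Chebyshev-type scheme with a parameter $\alpha\ne0$. From a center modulus $\omega_0$ and a modulus of continuity $\omega$ of the first derivative, we construct an error function and a ball of convergence. Let $\alpha$ be real, let the moduli be strictly increasing and zero at zero, and let $\omega$ be concave. Then the error function is the exact worst case of one step, over all real Banach spaces and all open domains containing the auxiliary point and the segment from the solution to the iterate. We evaluate it in closed form in the Lipschitz case. For operators defined on the whole space, our radius is optimal for every real $\alpha$ under such a center modulus alone, and for $\alpha>0$ under Lipschitz conditions. For $\alpha=-1$ and an $L$-Lipschitz normalized derivative, the largest ball that is always invariant has radius $0.5367\ldots/L$.

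## 1. Introduction

Let $B_1,B_2$ be Banach spaces, let $D\subset B_1$ be open, and let $G:D\to B_2$ be continuously Fréchet differentiable. We want to approximate a solution $p$ of
$$G(x)=0.\tag{1}$$
With $u_n=G'(x_n)^{-1}G(x_n)$, we consider the following schemes.

**Chebyshev-type scheme** ($\alpha\ne0$ a scalar):
$$y_n=x_n+\alpha u_n,\qquad x_{n+1}=x_n-\frac1{2\alpha}G'(x_n)^{-1}\big((2\alpha-1)G'(x_n)+G'(y_n)\big)u_n.\tag{2}$$

**Simplified Chebyshev-type scheme** ($\alpha=-1$):
$$y_n=x_n-u_n,\qquad x_{n+1}=y_n+\tfrac12G'(x_n)^{-1}\big(G'(y_n)-G'(x_n)\big)u_n.\tag{3}$$

**Two-step Newton-type scheme:**
$$y_n=x_n-u_n,\qquad x_{n+1}=y_n-G'(x_n)^{-1}G(y_n).\tag{4}$$

Hernández [2] studied a Chebyshev method in which a difference of first derivatives replaces $G''$, assuming that $G''$ is Lipschitz. Optimal local radii are known for Newton's method [3–6]. Under conditions on $G''$, they are also known for part of the Euler–Halley family [7]. Tight bounds for second-order methods on univariate functions appear in [8].

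The closest work is that of Regmi, Argyros and George [1]; see also [9] for related schemes. Theorem 1 of [1] gives a ball of convergence for (2) in terms of three functions $\omega_0,\omega,\omega_1$ that control $G'$. That ball is empty unless $|1+\alpha|<1$, and the error bound is only linear unless $\alpha=-1$. We know of no earlier sharp result for (2) under conditions on $G'$ alone.

We obtain the following.

- Theorem 1 gives a bound for every $\alpha\ne0$ without using $\omega_1$. Convergence is superlinear if $\omega_0(0)=0$ or $\omega(0)=0$. Remark 1 compares the bound with that of [1].
- Theorem 2 shows that the bound is the exact worst case of one step for every real $\alpha$, when the moduli are strictly increasing and zero at zero and $\omega$ is concave. Its extremal operators are defined only near a segment and a point.
- Theorem 3 gives closed forms for real $\alpha$.
- Theorem 4 gives extremal operators on the whole space in three cases: a center condition alone, $\alpha>0$, and the Lipschitz case of scheme (3).

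The method is to expand the error in noncommuting variables and to measure each homogeneous term in a projective tensor power of a space of Arens–Eells type. These tools are classical [10, 11]. The use of period-two orbits to prove optimality follows the literature on Newton's method [5, 6].

We write $U(p,r)$ and $\bar U(p,r)$ for the open and closed balls, $t_+=\max\{t,0\}$, and $\bar\omega(s)=\int_0^1\omega(ts)\,dt$. Section 2 contains the analysis, Section 3 the examples, and Section 4 the conclusions.

## 2. Ball Convergence

We first define the functions and parameters. If $\alpha$ is real, all spaces are regarded as real. Let $\omega_0,\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. We also allow $\omega\equiv\infty$.

For $s>0$, let $\mathcal F_s^0$ be the set of continuous scalar functions $f$ on $[0,1]$ with
$$f(0)=0,\qquad |f(t)|\le\omega_0(ts),\qquad |f(t)-f(t')|\le\omega(|t-t'|s).$$
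Put
$$\varepsilon=\varepsilon(s)=\sup_{\mathcal F_s^0}|f(1)|,\qquad \rho=\rho(s)=\sup_{\mathcal F_s^0}\Big|f(1)-\int_0^1f\Big|.$$
When $\varepsilon<1$, put also
$$q=\frac{\rho}{1-\varepsilon},\qquad \ell_s(t)=|1+\alpha-t|+|\alpha|q.$$

Adjoin to $[0,1]$ an isolated point $*$, which will represent $y_n$, and set $T=[0,1]\cup\{*\}$. Let $\mathcal F_s$ consist of the extensions to $T$ of functions in $\mathcal F_s^0$ such that
$$|f(*)|\le\omega_0(\ell_s(0)s),\qquad |f(*)-f(t)|\le\omega(\ell_s(t)s)\quad(0\le t\le1).$$
Let $\theta$ be the point of $[0,1]$ nearest to $1+\alpha$. Since $|\theta-t|\le|1+\alpha-t|$, every $f\in\mathcal F^0_s$ has such an extension, namely $f(*)=f(\theta)$.

Let $V$ be the span of Lebesgue measure $m$ on $[0,1]$ and the point masses $\delta_t$, $t\in T$. Give it the seminorm $\|\xi\|_s=\sup_{\mathcal F_s}|\int f\,d\xi|$. Write
$$\delta=\delta_1,\qquad\mu=\delta-m,\qquad\lambda=\frac{\delta-\delta_*}{2\alpha}.$$
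Then $\|\delta\|_s=\varepsilon$ and $\|\mu\|_s=\rho$.

We write tensor products by juxtaposition. On $V^{\otimes k}$ we use the projective seminorm: $\|Z\|_s$ is the infimum of $\sum\|\xi_1\|_s\cdots\|\xi_k\|_s$ over all representations $Z=\sum\xi_1\cdots\xi_k$. We need three standard facts [11, Chapter 2]:

- the seminorm of an elementary tensor is the product of the seminorms of its factors;
- projective products distribute over $\ell^1$-sums;
- the projective product of $L^1$ spaces, or of dense subspaces of them, carries the $L^1$ norm of the product measure.

Define
$$Z_k=\delta^k(\mu+\lambda)+\sum_{i+j=k-1}\delta^i\lambda\,\delta^j\mu\ \in V^{\otimes(k+1)},\qquad g_\alpha(s)=\sum_{k\ge0}\|Z_k\|_s,\tag{5}$$
and, with $\sup\emptyset=0$,
$$R_\alpha=\sup\{s>0:\ \varepsilon(s)<1,\ g_\alpha(s)<1\}.$$
The sets $\mathcal F_s^0$ and $\mathcal F_s$ grow with $s$. Hence $\varepsilon$, $q$, $\ell_s(t)$ and $g_\alpha$ are nondecreasing in $s$. The triangle inequality and $\ell_s(1)=|\alpha|(1+q)$ give
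$$g_\alpha(s)\le q+\frac{1+q}{2|\alpha|(1-\varepsilon)}\min\big\{\omega(|\alpha|(1+q)s),\ \omega_0(s)+\omega_0(\ell_s(0)s)\big\}.\tag{6}$$

The conditions (A) are as follows.

**(A1)** $G$ is continuously differentiable on $D$, $G(p)=0$, and $G'(p)$ is invertible.

**(A2)** $\|G'(p)^{-1}(G'(x)-G'(p))\|\le\omega_0(\|x-p\|)$ for $x\in D$.

**(A3)** $\|G'(p)^{-1}(G'(x)-G'(z))\|\le\omega(\|x-z\|)$ for $x,z\in D$.

Condition (A3) is void if $\omega\equiv\infty$. One may always shrink $D$ first, for instance to the set $D\cap\{x:\omega_0(\|x-p\|)<1\}$, as in [1]. Set $e_n=\|x_n-p\|$.

**Theorem 1.** *Suppose that (A) holds and $\alpha\neq0$.*

*(i) Let $s=e_0>0$, $\varepsilon(s)<1$, and $[p,x_0]\subset D$. Then $G'(x_0)$ is invertible and $\|y_0-p\|\le\ell_s(0)s$. If $y_0\in D$, then*
$$e_1\le g_\alpha(s)\,s.\tag{7}$$

*(ii) Let $0<e_0<R_\alpha$ and $\bar U\big(p,\max\{1,\ell_{e_0}(0)\}e_0\big)\subset D$. Then scheme (2) is well defined and converges to $p$. As long as $x_n\ne p$,*
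$$e_{n+1}\le g_\alpha(e_n)e_n\le g_\alpha(e_0)^{n+1}e_0.$$

*(iii) If $\omega_0(0)=0$ or $\omega(0)=0$, then $R_\alpha>0$ and the convergence is superlinear.*

**Proof.** The scheme is unchanged when $G$ is replaced by $G'(p)^{-1}G$. We may therefore assume $p=0$ and $G'(0)=I$. Write $x,y,u$ for $x_0,y_0,u_0$, and put
$$A=G'(x),\qquad\Gamma(t)=I-G'(tx),\qquad\pi(\xi)=\int\Gamma\,d\xi.$$
For each functional $\Phi$ of norm at most one on the space of bounded operators, $\Phi\circ\Gamma\in\mathcal F^0_s$. By the Hahn–Banach theorem, $\|\pi(\delta)\|\le\varepsilon$ and $\|\pi(\mu)\|\le\rho$. Thus $A=I-\pi(\delta)$ has the inverse $\sum_k\pi(\delta)^k$.

Since $G(x)=x-\pi(m)x$, the Newton point $\nu=x-u$ satisfies
$$\nu=-A^{-1}\pi(\mu)x,\qquad\|\nu\|\le qs.$$
From $y=(1+\alpha)x-\alpha\nu$ we obtain $\|y-tx\|\le\ell_s(t)s$ for $0\le t\le1$.

Now let $y\in D$ and put $\Gamma(*)=I-G'(y)$. Then $\Phi\circ\Gamma\in\mathcal F_s$, so $\|\pi(\xi)\|\le\|\xi\|_s$ on $V$. Extend $\pi$ to tensors by $\pi(\xi_1\cdots\xi_k)=\pi(\xi_1)\cdots\pi(\xi_k)$. By the definition of the projective seminorm, this extension is contractive. As $G'(y)-A=2\alpha\pi(\lambda)$, scheme (2) reads
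$$x_1=\nu-A^{-1}\pi(\lambda)(x-\nu)=-\big[A^{-1}\pi(\mu+\lambda)+A^{-1}\pi(\lambda)A^{-1}\pi(\mu)\big]x=-\sum_{k\ge0}\pi(Z_k)x.\tag{8}$$
This proves (7).

Part (ii) follows by induction, since $g_\alpha(e_0)<1$ and both $g_\alpha(s)$ and $\ell_s(0)$ are nondecreasing in $s$. For (iii), both $\varepsilon$ and $\rho$ are at most $\min\{2\omega_0(s),\omega(s)\}$. Hence (6) gives $g_\alpha(s)\to0$ as $s\to0$. ∎

**Remark 1.**

1. In [1] it is also assumed that $\|G'(p)^{-1}G'(x)\|\le\omega_1(\|x-p\|)$, which forces $\omega_1\ge1$. The factors obtained there for $y_n$ and $x_{n+1}$ are
$$h_1=\frac{\bar\omega(s)+|1+\alpha|\bar\omega_1(s)}{1-\omega_0(s)},\qquad h_2=h_1+\frac{(\omega_0(s)+\omega_0(h_1s))\,\bar\omega_1(s)}{2|\alpha|(1-\omega_0(s))^2}.$$
Both are at least $|1+\alpha|$. Suppose that $\omega_0(s)<1$ and
$$\bar\omega_1(s)\ge1+\min\{\bar\omega_0(s),\ \bar\omega(s)-\omega_0(s)\}.\tag{9}$$
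This holds if $\omega_1\ge1+\omega_0$. It also holds for every $\omega_1$ if $\bar\omega\le\omega_0$, as in all examples of [1]. We have $\varepsilon\le\omega_0(s)$ and $\rho\le\min\{\bar\omega(s),\varepsilon+\bar\omega_0(s)\}$, so $1+q\le\bar\omega_1(s)/(1-\omega_0(s))$. It follows that $\ell_s(0)\le q+|1+\alpha|(1+q)\le h_1$. Then (6) gives $g_\alpha(s)\le h_2$. Thus, under (9), our ball contains that of [1] and our error bounds are no larger.

2. If (9) fails, $\omega_1$ can be used as follows. We have $\|u\|\le Ks$ with $K=\min\{1+q,\bar\omega_1(s)/(1-\varepsilon)\}$, and $y=\nu+(1+\alpha)u$. By the first equality in (8), $e_1/s$ is at most the right side of (6) with $1+q$ replaced by $K$ and $\ell_s(0)$ by $q+|1+\alpha|K$. This is again at most $h_2$.

3. The uniqueness assertion of [1] does not involve the scheme and is unaffected.

Next we show that the estimate (7) is exact.

**Theorem 2.** *Let $\alpha\ne0$ be real. Let $\omega_0,\omega$ be finite, strictly increasing and zero at zero, with $\omega$ concave. If $\varepsilon(s)<1$, then*
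$$\sup e_1=g_\alpha(s)\,s.$$
*The supremum is over all real Banach spaces, open sets $D$, operators $G$ satisfying (A), and points $x_0$ with $e_0=s$ and $[p,x_0]\cup\{y_0\}\subset D$.*

**Proof.** In view of Theorem 1, it suffices to construct nearly extremal operators.

*Step 1: the space.* Give $\bigoplus_{k\ge0}V^{\otimes k}$ the sum of the projective seminorms. Divide by the null elements and complete. The result is a unital Banach algebra $X=\mathbb R\mathbf 1\oplus_1Y$, where $Y$ is the closed ideal of elements without constant term. We identify each element with the operator of left multiplication by it, which has the same norm.

The map $t\mapsto\delta_t$ is continuous from $[0,1]$ to $X$, with $\delta_0=0$ and $\int_0^1\delta_t\,dt=m$. Insert $x=s\mathbf1$ and $\Gamma(t)=\delta_t$ ($t\in T$) in the formulas of the preceding proof. They give $\nu=-s\sum_k\delta^k\mu\in Y$ and
$$\|\nu\|=qs,\qquad\|y-tx\|=\ell_s(t)s,\qquad\|x_1\|=s\Big\|\sum_k Z_k\Big\|=g_\alpha(s)s.\tag{10}$$
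We shall approximate these data by the derivative of an operator satisfying (A). This is enough, because $y$ and the right side of (8) depend continuously on $\Gamma$ in the uniform norm.

*Step 2: strict inequalities.* A small multiple of $(t-\frac12)_+$ lies in $\mathcal F^0_s$, so $q>0$. Hence $|\theta-t|<\ell_s(t)$ for $0\le t\le1$. Fix $\beta\in(0,1)$ and put $B=(1-\beta)\delta_*+\beta\delta_\theta$. Since the moduli are strictly increasing,
$$\|B\|<\omega_0(\ell_s(0)s),\qquad\|B-\delta_t\|<\omega(\ell_s(t)s)\quad(0\le t\le1).\tag{11}$$

*Step 3: the operator near the segment.* Let $M(\sigma)=\delta_{\sigma/s}$ on $[0,s]$, extended by constants to $\mathbb R$. For $0<\eta<1$, let $M_\eta$ be $1-\eta$ times the convolution of $M$ with a smooth probability density supported in $[\eta,2\eta]$. Then $M_\eta$ vanishes for $\sigma\le\eta$ and has modulus of continuity $(1-\eta)\omega$. It satisfies $\|M_\eta(\sigma)\|\le(1-\eta)\omega_0(|\sigma|)$ and tends uniformly to $M$ as $\eta\to0$. The numbers $\Lambda=\sup\|M_\eta'\|$ and $C=\sup\|M_\eta''\|$ are finite.

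For $\gamma>0$, let $D'$ be the set of $z=\sigma\mathbf1+v$ with $-\gamma<\sigma<s+\gamma$, $v\in Y$ and $\|v\|<\gamma$. On $D'$ define $G=I-H$, where
$$H(z)=\int_0^\sigma M_\eta(\tau)\,d\tau+M_\eta(\sigma)v.$$
Then $G(0)=0$, $G'(0)=I$, and
$$H'(z)(\sigma'\mathbf1+v')=M_\eta(\sigma)(\sigma'\mathbf1+v')+\sigma'M_\eta'(\sigma)v.$$
In particular, $\Gamma(t)=M_\eta(ts)$. We have $H'(z)=0$ for $\sigma\le\eta$, and $\|H'(z)\|\le(1-\eta)\omega_0(\sigma)+\Lambda\gamma$ otherwise. So (A2) holds on $D'$ once $\Lambda\gamma\le\eta\,\omega_0(\eta)$.

For $z_1,z_2\in D'$ at distance $d=|\sigma_1-\sigma_2|+\|v_1-v_2\|$,
$$\|H'(z_1)-H'(z_2)\|\le\|M_\eta(\sigma_1)-M_\eta(\sigma_2)\|+\Lambda\|v_1-v_2\|+C\gamma|\sigma_1-\sigma_2|.$$
The right side is at most $(\Lambda+C\gamma)d$. It is also at most $(1-\eta)\omega(d)+O(\gamma)$, uniformly on $D'$.

By concavity, $\lim_{t\downarrow0}\omega(t)/t$ exists in $(0,\infty]$. The finite number $\Lambda$ is at most $1-\eta$ times this limit. Hence there are $\Lambda'>\Lambda$ and $d_0>0$ with $\omega(d)\ge\Lambda'd$ for $d\le d_0$. Use the first bound for $d\le d_0$ and the second for $d>d_0$. This proves (A3) on $D'$ for small $\gamma$.

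*Step 4: the operator near the auxiliary point.* The point $y_\eta$ produced by (2) from $x=s\mathbf1$ does not depend on $\gamma$. It tends to $y$ as $\eta\to0$. Put $D''=U(y_\eta,\gamma)$ and define $G(z)=z-Bz$ on $D''$.

Take first $\eta$ and then $\gamma$ small. By (10) and $q>0$, the sets $D'$ and $D''$ are disjoint. By (10), (11) and compactness of $[0,1]$, condition (A2) holds on $D''$, and (A3) holds for pairs in $D'\times D''$. Condition (A3) is trivial within $D''$. Thus (A) holds on $D'\cup D''$. Letting $\eta\to0$ and then $\beta\to0$ gives $e_1\to g_\alpha(s)s$. ∎

We now evaluate $g_\alpha$. For real $\alpha$, set
$$c=\frac1{2|\alpha|},\qquad\kappa_i=2\int_0^1\big((1-ci)t-c\,\mathbf 1_{\{t>\theta\}}\big)_+\,dt\quad(i\ge0).$$
Note that $\kappa_i=0$ when $ci\ge1$.

**Theorem 3.** *Let $\alpha\neq0$ be real and $\varepsilon(s)<1$.*

*(i) If $\omega_0(t)=\omega(t)=Lt$, then $\varepsilon=Ls$, $q=\varepsilon/(2(1-\varepsilon))$, and*
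$$g_\alpha(s)=2q^2+q^3+\sum_{i\ge0}\kappa_i(1-\theta)^i\Big(\frac{\varepsilon}{1-\theta\varepsilon}\Big)^{i+1}.\tag{12}$$
*In particular, $g_{-1}(s)=2q^2+q^3+\varepsilon/4$.*

*(ii) If $\omega\equiv\infty$, then $\varepsilon=\omega_0(s)$, $\rho=\varepsilon+\bar\omega_0(s)$, and*
$$g_\alpha(s)=\sum_{k\ge0}\varepsilon^k\Big(\Big|1+\frac{k+1}{2\alpha}\Big|\varepsilon+\Big|1+\frac k{2\alpha}\Big|\bar\omega_0(s)\Big)+\frac{c(1+q)\,\omega_0(\ell_s(0)s)}{1-\varepsilon}.\tag{13}$$

*(iii) Let $\omega_0(t)=L_0t$ and $\omega(t)=bL_0t$ with $b\ge1$, and put $t_0=\max\{\frac12,\frac{b-1}{b+1}\}$. Then $\varepsilon=L_0s$, $\rho=\frac{3b-1}{2(b+1)}\varepsilon$, and*
$$g_{-1}(s)=\frac{(b+1)t_0(1-t_0)}2\,\varepsilon+\frac{\varepsilon^2}4+\frac{\varepsilon(1+q)(q+\varepsilon^2)}{2(1-\varepsilon)}.\tag{14}$$

**Proof.** (i) Put $J=\ell_s(\theta)$, so that $\ell_s(t)=J+|t-\theta|$. Then $\mathcal F_s$ consists of the functions that are absolutely continuous on $[0,1]$ and satisfy
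$$f(0)=0,\qquad |f'|\le\varepsilon\ \text{a.e.},\qquad |f(*)-f(\theta)|\le\varepsilon J.$$
Consequently the assignment
$$\delta_t\mapsto\mathbf1_{[0,t]},\qquad\delta_*\mapsto\mathbf1_{[0,\theta]}+\mathbf1_{\{*\}},\qquad m\mapsto(1-t)\mathbf 1_{[0,1]}$$
preserves seminorms and maps $V$ onto a dense subspace of $L^1(T,\varepsilon(m+J\delta_*))$. It sends $\mu$ to $t\mathbf1_{[0,1]}$, so $\rho=\varepsilon/2$. It sends $\lambda$ to $-c\mathbf1_{(\theta,1]}\pm c\mathbf1_{\{*\}}$; here $(\theta,1]$ is empty if $\alpha>0$. Thus $\|Z_k\|_s$ is the $L^1$ norm of a function on $T^{k+1}$.

At a point with a coordinate equal to $*$, at most one of the terms containing $\lambda$ is nonzero, and $\delta^k\mu$ vanishes. Summed over $k$, these points contribute $c\varepsilon J(1+q)/(1-\varepsilon)$.

On $[0,1]^{k+1}$, let $t$ be the last coordinate, and let $i$ count the other coordinates that exceed $\theta$. There
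$$Z_k=(1-ci)t-c\mathbf1_{\{t>\theta\}}.$$
Use $|Z_k|=2(Z_k)_+-Z_k$. The integrals of $2(Z_k)_+$ sum to
$$\sum_k\varepsilon^{k+1}\sum_i\binom ki\theta^{k-i}(1-\theta)^i\kappa_i,$$
which is the sum in (12). The integrals of $Z_k$ sum to $q-c\varepsilon(1-\theta)(1+q)/(1-\varepsilon)$.

Since $J+1-\theta=\ell_s(1)=|\alpha|(1+q)$, the contributions other than the positive parts total $q(1+q)^2-q=2q^2+q^3$. This proves (12). For $\alpha=-1$ we have $\theta=0$, $\kappa_0=\frac14$, and $\kappa_i=0$ for $i\ge1$.

(ii), (iii) In both cases $\omega_0(ts)+\omega_0(\ell_s(0)s)\le\omega(\ell_s(t)s)$; in (iii) this is because $\ell_s(t)=t+q$. So the constraints linking $f(*)$ to $f(t)$ are redundant. Hence $V$ is the $\ell^1$-sum of $\mathbb R\delta_*$ and the span of the remaining measures. Separating the terms of $Z_k$ by the position of $\delta_*$ gives
$$g_\alpha(s)=\sum_{k\ge0}\varepsilon^kN_k+\frac{c(1+q)\omega_0(\ell_s(0)s)}{1-\varepsilon},\qquad N_k=\Big\|\Big(1+\frac k{2\alpha}\Big)\mu+\frac{\delta}{2\alpha}\Big\|_s.$$
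If $\omega\equiv\infty$, then $\|a\delta+a'm\|_s=|a|\omega_0(s)+|a'|\bar\omega_0(s)$. This proves (ii).

In (iii), the smallest function in $\mathcal F_s^0$ with a given value at $1$ has the form
$$f(t)=-\varepsilon t+(b+1)\varepsilon(t-t_*)_+,\qquad\tfrac{b-1}{b+1}\le t_*\le1.$$
The choice $t_*=\frac{b-1}{b+1}$ maximizes both $f(1)$ and $f(1)-\int f$. This gives the stated $\rho$, and $N_k=(\frac k2-1)\rho+\frac\varepsilon2$ for $k\ge2$. Also $N_1=\frac12\|m\|_s=\varepsilon/4$. Finally,
$$\tfrac12f(1)-\int_0^1f=\tfrac12(b+1)\varepsilon\,t_*(1-t_*)$$
is largest at $t_*=t_0$, which gives $N_0$. Summation yields (14). ∎

The next result concerns operators defined on the whole space, with $p=0$.

**Theorem 4.** *Let $\alpha\ne0$ be real.*

*(a) Let $\omega\equiv\infty$, and let $\omega_0$ be strictly increasing with $\omega_0(0)=0$. If $\omega_0(s)<1$ and $g_\alpha(s)>1$, then there is an operator on a finite-dimensional $\ell^1$ space that satisfies (A) and for which (2) has a two-cycle on the sphere of radius $s$.*

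*(b) Let $\alpha>0$, let $\omega$ be finite and concave, and suppose that $\omega_0(0)=\omega(0)=0$ and $|\omega_0(t)-\omega_0(t')|\le\omega(|t-t'|)$. If $\varepsilon(s)<1$, then equality holds in (6). Moreover, there is an odd $G:\mathbb R\to\mathbb R$ satisfying (A) such that $x_0=s$ gives $x_1=-g_\alpha(s)s$.*

*In cases (a) and (b), convergence cannot be guaranteed on any ball larger than $U(p,R_\alpha)$.*

*(c) Let $\omega_0(t)=\omega(t)=Lt$ and $Ls<1$. There are an operator on $(\mathbb R^3,\|\cdot\|_1)$ satisfying (A) and a point $x_0$ with*
$$e_0=s,\qquad e_1=(2q^2+q^3+\kappa_0Ls)s.$$
*For $\alpha=-1$ this is equality in (7). Hence $U(p,R_{-1})$ is the largest ball about $p$ that scheme (3) maps into itself for all such operators. Here $LR_{-1}=0.5367\ldots$ is the root in $(0,1)$ of $2\varepsilon^4-11\varepsilon^3+26\varepsilon^2-26\varepsilon+8=0$.*

**Proof.** (a) Let $Y=\mathbb R^{3N}$ have the $\ell^1$ norm and the basis $a_k,b_k,d_k$ ($0\le k<N$). Let $S$ raise the index $k$ by one and annihilate the basis vectors with $k=N-1$. For $0\le\beta<1$, put $Q=(I-\beta\varepsilon S)^{-1}$ and
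$$\nu=-\beta sQ\big(\varepsilon a_0-\bar\omega_0(s)b_0\big),\qquad\zeta=\beta\,\omega_0\big(|1+\alpha|s+|\alpha|\|\nu\|\big)(s+\|\nu\|),$$
$$w=\nu-\frac1{2\alpha}Q\big(\beta\varepsilon(sa_0-S\nu)-\zeta d_0\big).$$
The coefficients of $a_k,b_k,d_k$ in $w$ are $(\beta\varepsilon)^k$ times, respectively,
$$-\beta s\varepsilon\Big(1+\frac{k+1}{2\alpha}\Big),\qquad\beta s\bar\omega_0(s)\Big(1+\frac k{2\alpha}\Big),\qquad\frac\zeta{2\alpha}.$$
By (13), $\|w\|\to g_\alpha(s)s>s$ as $N\to\infty$ and $\beta\to1$. Also $w=0$ for $\beta=0$. We can therefore fix $N$ and $\beta\in(0,1)$ with $\|w\|=s$. Choose $\varphi\in Y^*$ with $\|\varphi\|=1$ and $\varphi(w)=s$.

In $X=Y\oplus_1Y$, put
$$x=(w,0),\qquad u=(w,-\nu),\qquad y=x+\alpha u,\qquad P(z,z')=(z',z).$$
The vectors $w$ and $\nu$ are linearly independent, since $\nu\neq0$ and only $w$ has a $d_0$ component. Hence $x,y,Px,Py$ are distinct and nonzero. With $W(t)=\int_0^{t_+}\omega_0$, define
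$$H_0(z,z')=\beta\big(W(\varphi(z'))b_0,\ W(\varphi(z))b_0\big),\qquad\Gamma_x(z,z')=\beta\varepsilon\big(0,\ \varphi(z)a_0+Sz'\big).$$
Let $\Gamma_y$ be a rank-one operator of norm $\beta\omega_0(\|y\|)$ with $\Gamma_yu=(0,\zeta d_0)$. Put $\Gamma_{Px}=P\Gamma_xP$ and $\Gamma_{Py}=P\Gamma_yP$. Then $\|H_0'(\xi)\|\le\beta\omega_0(\|\xi\|)$ for all $\xi\in X$, and $\|\Gamma_\xi\|\le\beta\omega_0(\|\xi\|)$ at the four points.

We use the standard logarithmic cutoff $\chi(z)=\psi(\log\|z\|_2/\log r)$, with $\chi(0)=1$. Here $\psi:\mathbb R\to[0,1]$ is smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. As $r\to0$, the support of $\chi$ shrinks to $0$ and $\sup\|z\|\|\chi'(z)\|\to0$. Set
$$H(z)=H_0(z)+\sum_{\xi\in\{x,y,Px,Py\}}\chi(z-\xi)\big(\Gamma_\xi-H_0'(\xi)\big)(z-\xi).$$
On the support of the term indexed by $\xi$, the derivative $H'$ is within $o(1)$ of a convex combination of $\Gamma_\xi$ and $H_0'(\xi)$. As $\beta<1$, the operator $G=I-H$ satisfies (A2) for small $r$. At the four points, $H=H_0$ and $H'(\xi)=\Gamma_\xi$.

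Since $H(x)=(0,\beta s\bar\omega_0(s)b_0)$, the Newton point of $x$ is $(0,\nu)$. The auxiliary point is therefore $y$, and the first equality in (8) gives $x_1=(0,w)=Px$. By symmetry, $x_2=x$.

By (13), $g_\alpha$ is continuous and strictly increasing, and it tends to infinity if $\omega_0(s)\uparrow1$. So if $R_\alpha<\infty$, the construction applies to all $s$ slightly larger than $R_\alpha$.

(b) For $t\ge0$, put
$$f(t)=\max\{\omega_0(s)-\omega(|t-1|s),\ -\omega_0(ts)\}.$$
The hypotheses and the subadditivity of $\omega$ give $|f(t)|\le\omega_0(ts)$ and $|f(t)-f(t')|\le\omega(|t-t'|s)$. Hence $G(z)=\int_0^z(1-f(|\tau|/s))\,d\tau$ is odd and satisfies (A). Moreover, $f(1)=\omega_0(s)$ and
$$f(1)-f(t)=\min\{\omega(|t-1|s),\ \omega_0(s)+\omega_0(ts)\},$$
which is the largest value that the constraints permit. Thus $f$ attains both $\varepsilon$ and $\rho$. For $x_0=s$ we get $\nu=-qs$ and $y=(1+\alpha(1+q))s=\ell_s(0)s$.

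By (8), $-x_1/s$ equals the right side of (6). Together with (7), this proves equality in (6). The resulting expression for $g_\alpha$ is continuous, and it tends to infinity if $\omega_0(s)\uparrow1$. So $g_\alpha(R_\alpha)=1$ when $R_\alpha<\infty$, and the choice $s=R_\alpha$ gives a two-cycle.

(c) By scaling, take $L=1$. Let $h(0)=h'(0)=0$, and let $t\mapsto h''(st)$ be the indicator of $\{t\in[0,1]:t>c\mathbf1_{\{t>\theta\}}\}$. Define
$$G(\sigma,v,w)=\big(\sigma,\ v-h(\sigma),\ w+h(\sigma)-\tfrac12(\sigma+v+w)^2\big).$$
Between two points, $\Delta h'=\tau\Delta\sigma$ for some $\tau\in[0,1]$. So the first column of $G'$ changes in norm by
$$\tau|\Delta\sigma|+|(1-\tau)\Delta\sigma+\Delta v+\Delta w|.$$
Each other column changes by $|\Delta\sigma+\Delta v+\Delta w|$. Hence $G'$ is $1$-Lipschitz, and $G'(0)=I$.

Start at $x_0=(s,0,0)$ and write $x_1=(\sigma_1,v_1,w_1)$. The first row of (2) gives $\sigma_1=0$. The second row gives
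$$v_1=h(s)-sh'(s)+\frac s{2\alpha}\big(h'((1+\alpha)s)-h'(s)\big)=-s^2\int_0^1\big(t-c\mathbf1_{\{t>\theta\}}\big)h''(st)\,dt=-\frac{\kappa_0s^2}2.$$
The sum of the coordinates follows scheme (2) for the scalar function $t-t^2/2$. Therefore
$$v_1+w_1=-qs+q(1+q)^2s=(2q^2+q^3)s.$$
Since $v_1\le0\le w_1$, we get $\|x_1\|=(2q^2+q^3+\kappa_0s)s$.

For $\alpha=-1$, the ball $U(p,R_{-1})$ is invariant by Theorem 1. The function $g_{-1}$ is continuous, strictly increasing and unbounded on $(0,1)$. So for every $r>R_{-1}$ there is $s<\min\{r,1\}$ with $g_{-1}(s)s>r$, and $U(p,r)$ is not invariant. Clearing denominators in $g_{-1}=1$ gives the quartic. ∎

**Remark 2.** Let $\omega_0(t)=\omega(t)=Lt$.

1. By (6), $g_\alpha\le q+q(1+q)^2$. Hence $R_\alpha\ge0.4139\ldots/L$ for every $\alpha\ne0$, real or complex. By Theorem 4(b), equality holds for $\alpha>0$.

2. For real $\alpha$, (12) and Theorem 4(c) show that the worst one-step error is $\kappa_0Ls^2+O(s^3)$, even among operators on the whole space. Here $\kappa_0=1$ for $\alpha>0$, and
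$$\kappa_0=(1+\alpha)_+^2+\Big(1+\frac1{2\alpha}\Big)_+^2\qquad(\alpha<0).$$
This is at least $\frac14$ outside $[-1,-\frac12]$, and it equals $(|\alpha|+c-1)^2$ on that interval. Its minimum is $3-2\sqrt2$, attained only at $\alpha=-1/\sqrt2$. In particular, no real $\alpha$ admits a cubic one-step bound in this class.

3. Schemes (3) and (4) can now be compared exactly. For (4), with the normalization of Theorem 1,
$$x_1=A^{-1}\int_0^1\big(A-G'(t\nu)\big)\nu\,dt.$$
This gives the elementary bound $e_1\le(2q^2+q^3)s$, which is attained by $G(t)=t-Lt^2/2$. So for every $s<1/L$, **the worst one-step error of (3) exceeds that of (4) by exactly $Ls^2/4$.** The preference for (4) in [1] was based on a comparison of two upper bounds. In this class it also holds for the true worst cases.

## 3. Numerical Examples

All values below are rounded.

**Example 1.** We take $\alpha=-1$ and the three test problems of [1], with the moduli $\omega_0(t)=L_0t$ and $\omega(t)=Lt$ given there. The radius $R_{-1}$ is computed from (14).

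**Table 1.** Radii for scheme (3).

| Problem | $L_0$ | $L$ | Radius reported in [1] | $R_{-1}$ |
|---|---|---|---|---|
| $(e^x-1,\ \frac{e-1}2y^2+y,\ z)$ | $e-1$ | $e^{1/(e-1)}$ | 0.2129 | 0.3098 |
| $\varphi(x)-5\int_0^1x\tau\varphi(\tau)^3d\tau$ | 7.5 | 15 | 0.04006 | 0.06314 |
| $t^3\log t^2+t^5-t^4$ | 96.6629 | 96.6629 | 0.003776 | 0.005553 |

**Example 2.** Let $\omega_0(t)=\omega(t)=t$. The second column of Table 2 is the root of $h_2=1$ for the most favorable choice $\omega_1\equiv1$. The third comes from (12). The last comes from Theorem 4(b) and (c); no larger ball is invariant for all operators on the whole space.

**Table 2.** Dependence on $\alpha$.

| $\alpha$ | Radius from [1] | $R_\alpha$ | Upper limit |
|---|---|---|---|
| $-2$ | none | 0.499 | 0.515 |
| $-3/2$ | 0.221 | 0.517 | 0.523 |
| $-1$ | 0.388 | 0.537 | 0.537 |
| $-1/\sqrt2$ | 0.241 | 0.539 | 0.542 |
| $-1/2$ | 0.145 | 0.531 | 0.537 |
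| $>0$ | none | 0.414 | 0.414 |

The radius guaranteed for $\alpha=-1/\sqrt2$ exceeds the optimal invariant radius for $\alpha=-1$. So (3) is not the best member of the family (2) in this sense.

## 4. Conclusions

The function (5) bounds one step of scheme (2) for every $\alpha\ne0$ under conditions on $G'$ alone. Under the hypotheses of Theorem 2, it is the exact worst case for every real $\alpha$. The resulting radius is the optimal radius of convergence in cases (a) and (b) of Theorem 4. It is also the optimal invariant radius of scheme (3) under a single Lipschitz constant.

Two questions remain open for Lipschitz operators defined on the whole space. For negative $\alpha\ne-1$, we have only two-sided bounds on the largest invariant ball. For $\alpha=-1$, we have not determined whether iterates that leave a slightly larger ball must return and converge.

## References

1. S. Regmi, I. K. Argyros, S. George, Direct comparison between two third convergence order schemes for solving equations, *Symmetry* 12 (2020), 1080.
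2. M. A. Hernández, Second-derivative-free variant of the Chebyshev method for nonlinear equations, *J. Optim. Theory Appl.* 104 (2000), 501–515.
3. W. C. Rheinboldt, An adaptive continuation process for solving systems of nonlinear equations, *Banach Center Publ.* 3 (1978), 129–142.
4. J. F. Traub, H. Woźniakowski, Convergence and complexity of Newton iteration for operator equations, *J. ACM* 26 (1979), 250–258.
5. X. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, *IMA J. Numer. Anal.* 20 (2000), 123–134.
6. O. P. Ferreira, Local convergence of Newton's method under majorant condition, arXiv:1002.4534.
7. Z. Huang, G. Ma, On the local convergence of a family of Euler–Halley type iterations with a parameter, *Numer. Algorithms* 52 (2009), 419–433.
8. A. Rubbens, N. Bousselmi, J. M. Hendrickx, F. Glineur, Performance estimation of second-order optimization methods on classes of univariate functions, arXiv:2506.22764.
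9. I. K. Argyros, S. George, Local convergence of deformed Euler–Halley-type methods in Banach space under weak conditions, *Asian-Eur. J. Math.* 10 (2017), 1750086.
10. N. Weaver, *Lipschitz Algebras*, 2nd ed., World Scientific, 2018.
11. R. A. Ryan, *Introduction to Tensor Products of Banach Spaces*, Springer, 2002.
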